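# Sharp Interventional Error Bounds for Feature Selection via Transfer Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selection for time series is often guided by transfer entropy, with the aim of retaining the causes of the target. Bonetti, Metelli and Restelli proved that discarding features with conditional transfer entropy $\beta$ increases the one-step squared error of a target bounded by $B$ by at most $2B^2\beta$. However, their predictor reads the last $M$ values of the target, which are unknown when an intervention is being planned. In this paper, we determine how far their guarantee extends to the prediction of interventions. For exogenous features and a target with noise level $\gamma$, the best possible constant is $B^2/e_M$ up to absolute factors, where $e_M$ is the probability that the majority of $M$ noisy copies of a bit is wrong. For fixed $\gamma$, this grows as $\sqrt M\,(4\gamma(1-\gamma))^{-M/2}$, and the growth is unavoidable even with two i.i.d. features. The upper bound rests on a result of independent interest: up to a constant factor, no noisy process of order $M$ remembers its past longer than the majority rule. We also find the best constant for Gaussian noise. Finally, for i.i.d. features acting through $L$ lags on a target without autoregression, we show that the growth stops at order $L$, and at order $L/\log L$ when all features are discarded.

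## 1 Introduction

A main reason to prefer *causal* features in machine learning is that they should allow us to predict the outcome of a policy before it is applied. For time series, a common way to score features is the *transfer entropy* (TE; Schreiber 2000). It measures what the past of a feature says about the target once the recent past of the target is known.

Bonetti, Metelli and Restelli (2023) built on this score two selection algorithms, *Backward* and *Forward TEFS*. They motivate them by the prediction of interventions, and they bound the one-step regression and classification errors by the TE of the discarded features. Their constants depend neither on the lags nor on the noise.

Predicting an intervention is a different task. A one-step predictor can recover much of the effect of a discarded cause from the recent values of the target. A planner cannot, since those values are themselves consequences of the plan. We therefore ask how large a causal effect can be lost within a given TE budget.

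**Contributions.** In this paper, we answer this question with matching upper and lower bounds. Section 2 discusses earlier work and Section 3 defines the interventional error. In Section 4, we show that the bounds of Bonetti et al. extend to interventions if the TE is multiplied by a factor of order $1/e_M$, and by no smaller factor. We then deduce the worst-case errors of the two TEFS algorithms. In Section 5, we present the main tool, a sharp bound on the memory of noisy processes of order $M$, and we adapt it to Gaussian noise. Finally, in Section 6, we determine the joint role of the two lags when the target has no autoregressive component.

## 2 Related Works

**Error Bounds for Feature Selection.** Conditional mutual information bounds the excess squared error of a bounded target (Wu and Verdú 2012). Beraha et al. (2019) used bounds of this type for greedy selection with i.i.d. data, and Bonetti et al. (2023) carried them to time series. The difference between one-step error and free-run simulation error is a classical concern in system identification (Piroddi and Spinelli 2003).

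**Transfer Entropy and Causal Strength.** TE is known to understate some causal effects. Ay and Polani (2008) and Janzing et al. (2013) show this with two series that copy each other. Runge et al. (2012) and Smirnov (2020) compare TE with other measures of coupling strength, and Cattafesta, Dawson and Srivastava (2026) quantify its suppression by correlations in linear Gaussian systems. For linear autoregressions, Vankadara et al. (2022) relate causal and statistical forecast errors through a condition number. We are not aware of an earlier sharp comparison for nonlinear mechanisms. Our main example has no feedback and no dependence among the features.

**Processes with Finite Memory.** For a binary chain of order $M$ with transition probabilities in $[\gamma,1-\gamma]$, Doeblin's argument bounds the mixing time by $O(M(2\gamma)^{-M})$. The composition theorem of Kairouz, Oh and Viswanath (2015) improves this to $O(M/e_M)$, and we use their reduction to noisy bits. Skorski (2026) uses the noisy majority chain, and the same binomial tail, to study hitting times of finite-memory sources. We claim neither this chain nor the exponential rate as new. Our contribution here is to remove the factor $M$, also for time-varying chains on general alphabets, which makes the bound tight.

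## 3 Preliminaries

**Time Series.** We consider a stationary process $(X^t,Y_t)_{t\in\mathbb Z}$ with $D$ real features and a real target, and two lags $L,M\ge1$. For $A\subseteq[D]$, we write $X_A$ for the discarded features and $X_{\bar A}$ for the retained ones. The whole feature trajectory is $X$, and its part before time $t$ is $X^{<t}$. We assume $|Y_t|\le B$ in regression, except in Theorem 5, and a finite set of labels in classification. The symbol $\asymp$ hides absolute constants, while $\asymp_\gamma$ hides constants that depend only on $\gamma$.

**Causal Model.** The target follows the structural equation
$$Y_t=f(X^{t-1:t-L},Y_{t-1:t-M},\epsilon_t)$$
with i.i.d. noise. Let $k(\cdot\mid w)$ be the law of $Y_t$ when its parents equal $w$. A *model* is such a process with two further properties.

- *Exogeneity:* $\epsilon_t$ is independent of $(X,Y_{t-1},Y_{t-2},\dots)$.
- *Positivity:* for a noise level $\gamma\in(0,1/2)$,
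$$k(\cdot\mid w)\le\lambda\,k(\cdot\mid w')\quad\text{for all }w,w',\qquad \lambda:=\frac{1-\gamma}{\gamma}.\tag{1}$$

Condition (1) holds for a binary target with probabilities in $[\gamma,1-\gamma]$. It also holds, for some $\gamma$, when the conditional density of the target lies between two positive constants. We call the features *randomized* if they are mutually independent and i.i.d. in time.

We set $\kappa:=1-2\gamma$, $b:=\sqrt{1-\kappa^2}=2\sqrt{\gamma(1-\gamma)}$, and
$$e_M:=\mathbb P\big(\mathrm{Bin}(M,\gamma)>M/2\big)+\tfrac12\,\mathbb P\big(\mathrm{Bin}(M,\gamma)=M/2\big).$$
This is the Bayes error for recovering a fair bit from $M$ copies, each flipped with probability $\gamma$. We use the standard facts $e_{2j-1}=e_{2j}$, $e_M\le b^M/2$ and $e_M\asymp_\gamma b^M/\sqrt M$.

**Interventional Error.** By (1), the target driven by a fixed trajectory $x$ forgets its initial condition (see Theorem 4). Hence $Y_t$ has a well-defined law $P_x$ under $do(X=x)$, which depends only on $x^{<t}$. Let $m(x)$ be its mean. By exogeneity, $P_X$ is also the conditional law of $Y_t$ given $X$.

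We draw the intervention from the law of $X$, so that no distribution shift is involved. The *interventional errors* of discarding $A$ are
$$R(A):=\inf_g\mathbb E\big(Y_t-g(X_{\bar A}^{<t})\big)^2-\inf_g\mathbb E\big(Y_t-g(X^{<t})\big)^2=\inf_g\mathbb E\big(m(X)-g(X^{<t}_{\bar A})\big)^2,$$
$$C(A):=\inf_g\mathbb P\big(Y_t\ne g(X^{<t}_{\bar A})\big)-\inf_g\mathbb P\big(Y_t\ne g(X^{<t})\big).$$
For randomized features, $2R(A)$ is the mean square of the average causal effect of replacing $X_A$ by an independent copy.

**Information Theory.** Logarithms are natural, and $\mathrm{TV}\in[0,1]$ is the total variation distance. The conditional TE is
$$TE_{X_A\to Y|X_{\bar A}}:=I\big(Y_t;X_A^{t-1:t-L}\mid X_{\bar A}^{t-1:t-L},Y_{t-1:t-M}\big)=\min_q\ \mathbb E\,\mathrm{KL}(k\,\|\,q).\tag{2}$$
Here $q$ ranges over kernels that read only the conditioning variables. The minimum is attained by the conditional law of $Y_t$ given those variables, which we call the *reduced kernel*. In suprema of ratios, we consider only models with positive TE.

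## 4 Transfer Entropy and Interventional Error

In this section, we compare the interventional errors with the TE (Section 4.1) and apply the comparison to TEFS (Section 4.2). Omitted proofs are in Appendix A.

### 4.1 Regression and Classification Error Bounds

We start with the upper bound, in which the features may have any stationary law.

**Theorem 1.** *For every model and every $A\subseteq[D]$,*
$$R(A)\le\frac{4800\,B^2}{e_M}\,TE_{X_A\to Y|X_{\bar A}},\qquad C(A)\le\sqrt{\frac{4800}{e_M}\,TE_{X_A\to Y|X_{\bar A}}}.$$

These bounds have the form of Theorems 1 and 2 of Bonetti et al., with the constant $2$ replaced by $4800/e_M$. They do not depend on $D$ or $L$. The next result shows that the factor $1/e_M$ is needed in both, even in a randomized experiment.

**Theorem 2.** *Let $L\ge M$ and $0<u\le\kappa$. There is a model with two randomized binary features and a target in $\{-B,B\}$ such that*
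$$TE_{X_1\to Y|X_2}<4e_Mu^2,\qquad R(\{1\})\ge\frac{\kappa^2u^2B^2}{4},\qquad C(\{1\})\ge\frac{\kappa u}{4}.$$
*If $u\le\kappa/3$, then also $TE_{X_1\to Y|X_2}<TE_{X_2\to Y|X_1}$.*

Intuitively, $X_1$ writes a bit into the target at rare times marked by $X_2$, and the target preserves the bit by majority vote. The TE counts the bit once, while its effect lasts for about $1/e_M$ steps.

For instance, take $\gamma=0.01$, $L=M=5$ and $u=\kappa$, so that $e_M<10^{-5}$. Discarding $X_1$ then costs less than $8\cdot10^{-5}B^2$ in one-step error, and more than $0.23B^2$ in interventional error.

**Corollary 1.** *For all $\gamma\in(0,1/2)$, $D\ge2$ and $L\ge M\ge1$, the supremum over models and sets $A$ satisfies*
$$\frac1{64\,e_M}\le\sup\frac{R(A)}{B^2\,TE_{X_A\to Y|X_{\bar A}}}\le\frac{4800}{e_M}.$$

**Remark 1 (About the assumptions).** Neither assumption can be dropped. Corollary 1 diverges as $\gamma\to0$. For exogeneity, we follow Ay and Polani: let $X^t=Y_{t-1}$ and let $Y_t$ be a noisy copy of $X^{t-1}$. The TE vanishes for $M\ge2$, although $\mathbb E[Y_t\mid do(X=x)]=\kappa x^{t-1}$. We do not impose faithfulness, which Bonetti et al. assume but do not use in their error bounds.

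### 4.2 Algorithms

Fix a budget $\beta>0$ and suppose that the TE is known exactly. *Backward TEFS* repeatedly removes the feature of least TE given the other remaining ones, as long as the total removed stays within $\beta$. *Forward TEFS* repeatedly adds the feature of largest TE given the selected ones, until the total exceeds a threshold, which we write as $TE_{X\to Y}-\beta$. By the chain rule, both discard a set $A$ with $TE_{X_A\to Y|X_{\bar A}}\le\beta$.

**Theorem 3.** *Let $\gamma\le1/4$ and $L\ge M$, and let $A$ be the set discarded by either algorithm. Over all models,*
$$\sup R(A)\asymp B^2\min\{1,\beta/e_M\},\qquad \sup C(A)\asymp\min\big\{1,\sqrt{\beta/e_M}\big\}.$$
*Both orders are attained with two randomized features.*

*Proof.* The upper bounds follow from Theorem 1, together with $R(A)\le B^2$ and $C(A)\le1$.

For the lower bounds, apply Theorem 2 with $u^2=\min\{\kappa^2/9,\beta/(4e_M)\}$. The feature $X_1$ has the smaller conditional TE, and this TE is below $\beta$. Thus Backward TEFS removes $X_1$. By the chain rule, $TE_{X_2\to Y}$ exceeds both $TE_{X_1\to Y}$ and $TE_{X\to Y}-\beta$. Thus Forward TEFS never selects $X_1$.

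The errors are nondecreasing in $A$. Since $\kappa\ge1/2$ and $u^2\ge\min\{1,\beta/e_M\}/36$, the claim follows. ∎

**Remark 2 (About the choice of $M$).** A budget $\delta/(2B^2)$ keeps the one-step excess error below $\delta$ for every $M$. To keep the interventional error below a small $\delta$, the budget must be of order $e_M\delta/B^2$. Bonetti et al. observe that long lags make estimation harder. Theorem 3 shows a cost that remains with unlimited data.

## 5 The Memory of a Noisy Target

In this section, we present the result behind Theorem 1. The proofs are in Appendix B.

Consider deciding between two hypotheses $\mathbb P_+$ and $\mathbb P_-$ from i.i.d. signs $\xi_1,\xi_2,\dots$ with $\mathbb P_\pm(\xi_j=\pm1)=1-\gamma$. With $M$ signs, the two error probabilities sum to at least $2e_M$. The following lemma shows that this order persists when early errors receive an exponential discount.

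**Lemma 1.** *Let $M$ be even and $\theta:=(1+b)/2$. Every randomized sequential test with stopping time $\tau\in\{1,\dots,M\}$ satisfies*
$$\mathbb E_+\big[\theta^{M-\tau}\mathbf 1_{\rm error}\big]+\mathbb E_-\big[\theta^{M-\tau}\mathbf 1_{\rm error}\big]\ge\frac{e_M}{36}.$$

A process that remembers its initial condition provides such a test at every time step. Summing over time leads to the next theorem. A *window* is a vector of $M$ consecutive values.

**Theorem 4.** *Let $Y_t$ be drawn from $q_t(\cdot\mid Y_{t-1:t-M})$ for $t\ge1$, where each kernel $q_t$ satisfies (1). For two laws of the initial window, let $v_t$ be the total variation distance between the laws of the window after $t$ steps. Then*
$$\sum_{t\ge0}v_t\le\frac{288}{\kappa^2e_M}.$$
*For the noisy majority rule started from the two constant windows, the sum is at least $1/(4e_M)$.*

Intuitively, the composition theorem gives one chance to forget, of probability $2e_M$, every $M$ steps. Theorem 4 shows that overlapping windows give essentially separate chances, whatever rule is used.

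Additive Gaussian noise violates (1), but the method still applies. Let $\Phi$ be the standard normal distribution function.

**Theorem 5.** *Consider stationary exogenous processes with $Y_t=h(X^{t-1:t-L},Y_{t-1:t-M})+s\,\epsilon_t$, where $|h|\le F$ and $\epsilon_t\sim\mathcal N(0,1)$. For all $F,s>0$ and $D,L,M\ge1$,*
$$\sup\frac{R(A)}{TE_{X_A\to Y|X_{\bar A}}}\asymp\frac{s^2+F^2}{\Phi(-F\sqrt M/s)}.$$

## 6 Targets without Autoregression

In this section, we consider *distributed-lag models*: the features are randomized and $f$ does not depend on the past of the target. The TE still conditions on $M$ target values. These can still mask a cause, since consecutive targets share most of their parents. The proofs are in Appendix C.

The first lemma converts information about a block of targets into TE.

**Lemma 2.** *In a distributed-lag model, for every $n\ge1$,*
$$I(X_A;Y_1,\dots,Y_n\mid X_{\bar A})\le(n+L-1)\,TE_{X_A\to Y|X_{\bar A}}.$$

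The second lemma shows that an effect of constant size forces a block of $L$ targets to carry order $\log L$ nats about the features.

**Lemma 3.** *There is an absolute constant $c>0$ such that every distributed-lag model satisfies*
$$I(X;Y_1,\dots,Y_L)\ge c\,\frac{R([D])}{B^2}\,\log L.$$

Together with Theorem 1, they give the exact order in both lags.

**Theorem 6.** *Let $L\ge2$ and $M\ge1$. Over distributed-lag models,*
$$\sup\frac{R(A)}{B^2\,TE_{X_A\to Y|X_{\bar A}}}\asymp_\gamma\min\Big\{L,\frac1{e_M}\Big\},\qquad \sup\frac{R([D])}{B^2\,TE_{X\to Y}}\asymp_\gamma\min\Big\{\frac L{\log L},\frac1{e_M}\Big\}.$$

Intuitively, the effect of the features must change about once every $L$ steps, and the time of a change carries order $\log L$ nats. A retained feature can supply these times. When no feature is retained, they are counted in the TE.

## 7 Conclusions and Future Developments

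In this paper, we determined how far the error bounds of TEFS extend to the prediction of interventions. The price is a factor of order $1/e_M$, which grows exponentially in the target lag even when the features are randomized. In distributed-lag models, it saturates at $L$ or $L/\log L$. We did not optimize the numerical constants. Two questions remain open: the best constant under feedback when the features also satisfy positivity, and the best constant for other additive noise laws.

## Appendix A. Transfer Entropy and Interventional Error: Proofs

We first record the reduction of Kairouz et al. Suppose that $P_+\le\lambda P_-$ and $P_-\le\lambda P_+$. Then $N_\pm:=((1-\gamma)P_\pm-\gamma P_\mp)/\kappa$ are probability measures, and
$$P_\pm=(1-\gamma)N_\pm+\gamma N_\mp.\tag{3}$$
In particular, $\mathrm{TV}(P_+,P_-)\le\kappa$.

### Proof of Theorem 1

Write $TE$ for $TE_{X_A\to Y|X_{\bar A}}$. We run the reduced kernel $q$ on its own outputs and compare the result with $P_X$. This is the usual perturbation argument for Markov chains (Mitrophanov 2005), with the perturbation measured in KL over a whole block.

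Choose a version of $q$ in which every $q(\cdot\mid z)$ is a mixture of the laws $k(\cdot\mid w)$. Then $q$ satisfies (1). Given $X$, let $K_t$ and $\bar K_t$ be the kernels that update the target window at time $t$ using $k$ and $q$, respectively.

Set $H:=\lfloor576/(\kappa^2e_M)\rfloor$. The sequence $v_t$ of Theorem 4 is nonincreasing, so $(H+1)v_H\le288/(\kappa^2e_M)$, and $v_H\le1/2$ for any two initial windows. Therefore, every product of $H$ consecutive kernels $\bar K_t$ contracts total variation by a factor $1/2$. The limit
$$\bar\mu_t:=\lim_{n\to\infty}\delta_w\bar K_{t-n}\cdots\bar K_t$$
thus exists, does not depend on $w$, and is a function of $X^{<t}_{\bar A}$.

Let $\mu_t$ be the law of $Y_{t:t-M+1}$ given $X$. Exogeneity gives $\mu_t=\mu_{t-1}K_t$. The distance $d_t:=\mathrm{TV}(\mu_t,\bar\mu_t)$ satisfies
$$d_t\le\mathrm{TV}\big(\mu_{t-H}K_{t-H+1}\cdots K_t,\ \mu_{t-H}\bar K_{t-H+1}\cdots\bar K_t\big)+\tfrac12d_{t-H}.$$
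By the chain rule and (2), the expected KL divergence between the two path laws in the first term is $H\cdot TE$. By Pinsker's inequality, that term has $L^2$ norm at most $\sqrt{H\cdot TE/2}$. Since $d_t$ is stationary and bounded,
$$\|d_t\|_2\le\sqrt{2H\cdot TE}.\tag{4}$$

Now let $Q:=\int q(\cdot\mid X_{\bar A}^{t-1:t-L},w)\,\bar\mu_{t-1}(dw)$, which is a function of $X_{\bar A}^{<t}$. By (3), the kernel $q$ contracts total variation by a factor $\kappa$. Hence
$$\mathrm{TV}(P_X,Q)\le\mathbb E[\mathrm{TV}(k,q)\mid X]+\kappa\,d_{t-1}.$$
Pinsker's inequality, (4) and $e_M\le1/2$ give
$$\mathbb E\,\mathrm{TV}(P_X,Q)^2\le\Big(\sqrt{1/2}+\sqrt{1152/e_M}\Big)^2TE\le\frac{1200}{e_M}\,TE.$$
The mean of $Q$ differs from $m(X)$ by at most $2B\,\mathrm{TV}(P_X,Q)$. A mode of $Q$ has excess classification error at most $2\,\mathrm{TV}(P_X,Q)$. Both claims follow. ∎

### Proof of Theorem 2

By scaling, take $B=1$. Let $M'$ be the largest odd integer with $M'\le M$, so that $e_{M'}=e_M$. Let $X_1^t$ be fair signs, and let $X_2^t$ be Bernoulli with parameter $p:=4e_M/(1+4e_M)\le2/3$. Define
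$$J=J_t:=\min\{j\ge1:X_2^{t-j}=1\}.$$
The target is a sign whose mean, given its parents, is
$$h_t:=\begin{cases}uX_1^{t-1},&J=1,\\ \kappa\,Y_{t-J+1},&2\le J\le M',\\ \kappa\,\mathrm{maj}(Y_{t-1},\dots,Y_{t-M'}),&J>M'.\end{cases}$$
This rule uses at most $M'$ lags and satisfies (1). It has a stationary solution because it restarts whenever $J=1$.

*Transfer entropies.* If $J>1$, the rule does not involve $X_1$. If $J=1$, the sign $X_1^{t-1}$ is independent of the conditioning variables. Bounding KL by $\chi^2$,
$$TE_{X_1\to Y|X_2}=p\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac{1+u}2)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le pu^2<4e_Mu^2.$$

By Pinsker's inequality, $2\,TE_{X_2\to Y|X_1}$ is at least the expected variance of $h_t$ given the lags of $X_1$ and $Y$. This only decreases if we also condition on $X_2^{<t-1}$. Then $h_t$ equals $uX_1^{t-1}$ with probability $p$, and otherwise it equals $\kappa$ times a sign that is independent of $X_1^{t-1}$. Thus
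$$TE_{X_2\to Y|X_1}\ge\tfrac12p(1-p)(u^2+\kappa^2)\ge p\kappa^2/6,$$
which exceeds $pu^2$ when $u\le\kappa/3$.

*Interventional errors.* Condition on $X$, with $J=j$, and set $t_0:=t-j+1$. The rules used at times $t_0+1,\dots,t$ are odd functions of the target values from time $t_0$ on. Hence the products $T_i:=Y_{t_0}Y_{t_0+i}$, for $0\le i<j$, are independent of $Y_{t_0}$. They can be generated from i.i.d. signs $\zeta_0,\zeta_1,\dots$ with $\mathbb P(\zeta_i=-1)=\gamma$ by
$$T_0=1,\qquad T_i=\zeta_i\quad(1\le i<M'),\qquad T_i=\zeta_i\,\mathrm{maj}(T_{i-1},\dots,T_{i-M'})\quad(i\ge M').$$

Suppose that $\mathrm{maj}(\zeta_{i-1},\dots,\zeta_{i-M'})=1$ for all $M'\le i<j$. Since $T_0\ge\zeta_0$, induction shows that every majority in the recursion equals $1$. By a union bound, this event fails with probability at most $(j-1)e_M$. The sign $\zeta_{j-1}$ is independent of the last majority, so
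$$\rho_j:=\mathbb E\,T_{j-1}\ge\kappa\big(1-2(j-1)e_M\big).$$
As $\mathbb E[J-1]=(1-p)/p=1/(4e_M)$, we obtain $\mathbb E\rho_J\ge\kappa/2$.

Finally, $m(X)=u\rho_JX_1^{t-J}$, and so $\mathbb E[Y_t\mid X_2]=0$. Therefore
$$R(\{1\})=u^2\,\mathbb E\rho_J^2\ge\frac{u^2\kappa^2}4,\qquad C(\{1\})=\frac12\,\mathbb E|m(X)|\ge\frac{u\kappa}4.\qquad∎$$

### Proof of Corollary 1

The upper bound is Theorem 1. For the lower bound, unused features are taken constant. If $\gamma\le1/4$, Theorem 2 gives a ratio of at least $\kappa^2/(16e_M)\ge1/(64e_M)$.

If $\gamma>1/4$, take $B=1$, let $X_1^t\equiv V$ be a single fair sign, and let $Y_t=\zeta_tV$. Then $R(\{1\})=\kappa^2$ and the TE equals $i_M$, where
$$i_n:=I(V;\zeta_{n+1}V\mid\zeta_1V,\dots,\zeta_nV).$$
Let $\hat V$ be the conditional mean of $V$ given $M$ noisy copies. Comparison with the majority vote gives $\mathbb E(V-\hat V)^2\le4e_M$. Bounding KL by $\chi^2$, we have for every $\gamma$
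$$i_M\le\frac{\kappa^2\,\mathbb E(V-\hat V)^2}{1-\kappa^2}\le\frac{\kappa^2e_M}{\gamma(1-\gamma)}.\tag{5}$$
For $\gamma>1/4$, the ratio is thus at least $3/(16e_M)$. ∎

## Appendix B. The Memory of a Noisy Target: Proofs

### Proof of Lemma 1

Let $a:=\frac12\log\lambda$, so that $b=1/\cosh a$ and $\theta/b=\cosh^2(a/2)$. Let $S_j:=\xi_1+\dots+\xi_j$, and let $\mathbb P_0$ be the law of fair signs. On the first $j$ signs, $\mathbb P_\pm$ has density $b^je^{\pm aS_j}$ with respect to $\mathbb P_0$. Define
$$U_j:=\frac{\cosh(aS_j/2)}{\cosh(a/2)^{M-j}},\qquad U_*:=\max_{1\le j\le M}U_j.$$
Every decision is wrong under one of the hypotheses, and $e^{|x|}\le2\cosh x$. Hence the quantity to be bounded is at least
$$\mathbb E_0\big[\theta^{M-\tau}b^\tau e^{-a|S_\tau|}\big]\ge\frac{b^M}4\,\mathbb E_0\big[U_*^{-2}\big]\ge\frac{e_M}2\,\mathbb E_\omega\big[U_*^{-2}\big],\tag{6}$$
where
$$d\omega:=\frac{b^Me^{-a|S_M|}}{2e_M}\,d\mathbb P_0.$$
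The measure $\omega$ is a probability, since $\min\{\mathbb P_+,\mathbb P_-\}$ has mass $2e_M$ on $M$ signs.

Under $\omega$ the signs are exchangeable, so $\mathbb E_\omega[\xi_j\mid S_j,\dots,S_M]=S_j/j$. It follows that
$$\mathbb E_\omega\Big[\cosh\frac{aS_{j-1}}2\,\Big|\,S_j,\dots,S_M\Big]=\cosh\frac{aS_j}2\cosh\frac a2-\frac{S_j}j\sinh\frac{aS_j}2\sinh\frac a2.$$
The subtracted term is nonnegative. Thus $U_M,U_{M-1},\dots,U_1$ is a nonnegative supermartingale under $\omega$.

Next, $\omega(S_M=2r)$ is proportional to $\binom M{M/2+r}e^{-2a|r|}$. The binomial coefficient is nonincreasing in $|r|$, while $\cosh(ar)$ is increasing. Chebyshev's association inequality gives
$$\mathbb E_\omega U_M\le\frac{\sum_{r\in\mathbb Z}e^{-2a|r|}\cosh(ar)}{\sum_{r\in\mathbb Z}e^{-2a|r|}}=\frac{\coth(a/2)+\coth(3a/2)}{2\coth a}\le\frac32,$$
where we used $\coth(a/2)\le2\coth a$. By the maximal inequality, $\omega(U_*\le3)\ge1/2$. So (6) is at least $e_M/36$. ∎

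### Proof of Theorem 4

If $M$ is odd, we view the chain as one of order $M+1$. This does not decrease $v_t$, and $e_{M+1}=e_M$. So assume that $M$ is even.

*Survival probabilities.* We track the mass that has not yet cancelled, as in maximal couplings (Griffeath 1975). Let $K_t$ be the window kernels, and let $\nu_t$ be the difference of the two window laws at time $t$. Its Jordan parts $\nu_t^\pm$ both have mass $v_t$.

Since $\nu_t=\nu_{t-1}^+K_t-\nu_{t-1}^-K_t$, minimality of the Jordan decomposition gives $\nu_t^\pm\le\nu_{t-1}^\pm K_t$. Let $r_t^\pm\in[0,1]$ be the corresponding densities. Since $\nu_t^+$ and $\nu_t^-$ are mutually singular, we may choose them with $r_t^+r_t^-=0$ everywhere.

*A sequential test.* Fix $t$ with $v_t>0$. The tester draws two independent windows $w_0^\pm\sim\nu_t^\pm/v_t$. At step $j$, it proceeds as follows.

1. It applies (3) to the laws $P_\pm=q_{t+j}(\cdot\mid w_{j-1}^\pm)$, reads $\xi_j$, and draws a symbol from $N_{\xi_j}$.
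2. It shifts this same symbol into both windows, obtaining $w_j^+$ and $w_j^-$.
3. Using fresh coins, it eliminates hypothesis $\pm$ with probability $1-r_{t+j}^\pm(w_j^\pm)$.

The test stops at the first elimination. It outputs the surviving hypothesis, or $+$ if neither survives. Since $w_M^+=w_M^-$ and $r^+_{t+M}r^-_{t+M}=0$, it stops by step $M$.

*Its errors.* For the analysis, run all $M$ steps regardless of stopping. Under $\mathbb P_+$, equation (3) shows that $(w_j^+)$ follows the kernels $K_{t+j}$. By induction, the law of $w_j^+$ restricted to the event that $+$ has survived $j$ steps is $\nu_{t+j}^+/v_t$.

An error at step $j$ requires that $+$ is first eliminated at step $j$. The same reasoning applies under $\mathbb P_-$, so
$$\mathbb P_\pm(\text{error},\ \tau=j)\le\frac{v_{t+j-1}-v_{t+j}}{v_t}.$$
Lemma 1 now yields
$$\frac{e_M}{36}\,v_t\le2\sum_{j=1}^M\theta^{M-j}\,(v_{t+j-1}-v_{t+j}),$$
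which also holds when $v_t=0$. Summing over $t\ge0$, the differences telescope, and
$$\sum_{t\ge0}v_t\le\frac{72}{(1-\theta)\,e_M}.\tag{7}$$
The upper bound follows from $1-\theta=\kappa^2/(2(1+b))\ge\kappa^2/4$.

*The majority rule.* Let $Y_t=\zeta_t\,\mathrm{maj}(Y_{t-1},\dots,Y_{t-M'})$, started from a constant window. By the union bound in the proof of Theorem 2, the majority changes within $t$ steps with probability at most $te_M$. Hence $v_t\ge(1-2te_M)_+$, and these terms sum to at least $1/(4e_M)$. ∎

### Proof of Theorem 5

In this proof, set $a:=F/s$, $b:=e^{-a^2/2}$, $\theta:=e^{-a^2/4}$ and $e_M:=\Phi(-a\sqrt M)$. As in Gaussian differential privacy (Dong, Roth and Su 2022), we replace the noisy signs by $\xi_j\sim\mathcal N(\pm a,1)$ under $\mathbb P_\pm$. Under $\mathbb P_0$, they are standard normal.

*Lemma 1 holds for every $M$.* The densities are again $b^je^{\pm aS_j}$, so (6) holds with $U_j:=\cosh(aS_j/2)\,e^{-(M-j)a^2/8}$. Under $\omega$, the law of $S_{j-1}$ given $S_j,\dots,S_M$ is $\mathcal N((1-1/j)S_j,\,1-1/j)$. Hence $U_M,\dots,U_1$ is again a supermartingale.

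The density of $aS_M$ under $\omega$ is $e^{-|x|}$ times a nonincreasing function of $|x|$. The association inequality gives $\mathbb E_\omega U_M\le4/3$, which proves the lemma. It also gives $\mathbb E_\omega|aS_M|\le1$.

*Upper bound.* Every value of $k$ or of the reduced kernel is the law of $G+s\epsilon$, with $G\in[-F,F]$ independent of the standard normal $\epsilon$. Given two such laws, draw the corresponding $G_+$ and $G_-$, and set $c:=(G_+-G_-)/(2F)$. With a fresh $\epsilon$, the symbol
$$\tfrac12(G_++G_-)+cs\,\xi_j+s\sqrt{1-c^2}\,\epsilon$$
has the first law under $\mathbb P_+$ and the second under $\mathbb P_-$. This replaces step 1 of the test, so (7) holds. Since $1/(1-\theta)\le1+4/a^2$, inequality (4) holds with $H\le144(1+4/a^2)/e_M$.

The reduced kernel is sub-Gaussian with variance proxy $s^2+F^2$. By the Donsker–Varadhan inequality, its mean $\bar h$ satisfies $(h-\bar h)^2\le2(s^2+F^2)\,\mathrm{KL}(k\|q)$. The mean of $Q$ differs from $m(X)$ by at most $\mathbb E[|h-\bar h|\mid X]+2Fd_{t-1}$. Therefore
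$$R(A)\le4(s^2+F^2)\,TE+16F^2H\cdot TE=O\Big(\frac{s^2+F^2}{e_M}\,TE\Big).$$

*Lower bound.* Let $X_1^t\equiv V$ be a fair sign and $h=FV$, so that $R(\{1\})=F^2$. Write $\xi_1,\dots,\xi_M$ for the last $M$ targets divided by $s$. Using $q=\mathcal N(F\,\mathrm{sign}(S_M),s^2)$ in (2) gives $TE\le2a^2e_M$.

The TE is also at most the conditional entropy of $V$ given $\xi_1,\dots,\xi_M$. The posterior error probability is $\alpha=1/(1+e^{2a|S_M|})$, and $\alpha\,d\mathbb P=e_M\,d\omega$. Hence
$$TE\le\mathbb E[\alpha\log(e/\alpha)]\le e_M\,\mathbb E_\omega\big[2+2a|S_M|\big]\le4e_M.$$
The ratio is thus at least $\max\{s^2/2,F^2/4\}/e_M\ge(s^2+F^2)/(6e_M)$. ∎

## Appendix C. Targets without Autoregression: Proofs

Throughout this appendix, $B=1$. Pinsker's inequality gives
$$R(A)\le2\,I(X_A;Y_1\mid X_{\bar A}).\tag{8}$$

### Proof of Lemma 2

Expand $I(X_A;Y_1,\dots,Y_N\mid X_{\bar A})$ by the chain rule. Each of the first $M$ terms is at most $\log\lambda$. Each later term is at most the TE, because the reduced kernel is an admissible choice in its variational formula.

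A block of $n$ consecutive targets depends on the features at $n+L-1$ times. For $N=i(n+L-1)$, we can therefore find $i$ such blocks that depend on disjoint times. They are independent given $X$, and also given $X_{\bar A}$, so their informations add. Thus
$$i\,I(X_A;Y_1,\dots,Y_n\mid X_{\bar A})\le M\log\lambda+i(n+L-1)\,TE_{X_A\to Y|X_{\bar A}}.$$
Divide by $i$ and let $i\to\infty$. ∎

### Proof of Lemma 3

By (8), we may assume $L\ge2^{16}$. Let $Z_t:=\mathbb E[Y_t\mid X]\in[-1,1]$, whose variance is $R([D])$. Let $\mathbf Z_t:=(Z_{t+1},\dots,Z_{t+L})$, with law $\pi$, and let $\mathbf Y:=(Y_1,\dots,Y_L)$. Write $I:=I(X;\mathbf Y)$ and
$$\varphi(z):=\int e^{-\|z-z'\|^2/8}\,\pi(dz').$$

*Step 1: a lower bound on $I$.* We derive a bound of the type used by Haussler and Opper (1997). The Donsker–Varadhan inequality gives
$$I\ge-\mathbb E\log\int\exp\Big(\tfrac14\|\mathbf Y-\mathbf Z_0\|^2-\tfrac14\|\mathbf Y-z'\|^2\Big)\,\pi(dz').$$
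With $\Delta:=\mathbf Z_0-z'$, the exponent is $-\|\Delta\|^2/4-\langle\mathbf Y-\mathbf Z_0,\Delta\rangle/2$. Given $X$, the targets are independent and lie in $[-1,1]$. By Hoeffding's lemma, the integrand has conditional mean at most $e^{-\|\Delta\|^2/8}$. Jensen's inequality yields
$$I\ge\mathbb E\big[-\log\varphi(\mathbf Z_0)\big].\tag{9}$$

*Step 2: most blocks are near a few points.* Call $z$ *heavy* if $\varphi(z)\ge2L^{-1/8}$. Since $2L^{-1/8}\le L^{-1/16}$, inequality (9) shows that $\mathbf Z_0$ fails to be heavy with probability at most $16I/\log L$.

Let $r:=\sqrt{\log L}$. The ball of radius $r$ around a heavy point has $\pi$-mass at least $L^{-1/8}$. A maximal set of heavy points at mutual distances greater than $2r$ thus has at most $L^{1/8}$ elements, and every heavy point is within $2r$ of one of them. Consequently, the distance between two heavy points is within $4r$ of one of at most $L^{1/4}$ fixed numbers.

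*Step 3: two trajectories separate slowly.* Let $X'$ agree with $X$ at negative times and be an independent copy at the other times. Define $\mathbf Z'_t$ from $X'$, and set $g_t:=\|\mathbf Z_t-\mathbf Z_t'\|$ and $G:=g_L$. Then
$$g_{-L}=0,\qquad|g_{t+1}^2-g_t^2|\le4,\qquad\mathbb E\,G^2=2L\,R([D]),$$
where the last equality holds because $\mathbf Z_L$ and $\mathbf Z'_L$ are independent.

Call $t\in\{-L,\dots,L\}$ *bad* if $\mathbf Z_t$ or $\mathbf Z'_t$ is not heavy, and let $N$ count the bad times. Both vectors have law $\pi$, so $\mathbb EN\le96\,LI/\log L$.

Every $y\in[0,G^2]$ is within $2$ of some $g_t^2$ with $|t|\le L$. If that $t$ is not bad, then $\sqrt y$ is within $4r+\sqrt2\le5r$ of one of the fixed numbers. Such values of $\sqrt y$ form a set of measure at most $\ell:=10rL^{1/4}$, so the corresponding values of $y$ have measure at most $2G\ell$. Therefore
$$G^2\le4N+2G\ell.$$
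Separating the cases $G\ge4\ell$ and $G<4\ell$, we obtain
$$G^2\le8N+16\ell^2\min\{1,G^2\}.$$

Finally, (9) and $-\log x\ge1-x$ give $I\ge\mathbb E[1-e^{-G^2/8}]\ge\mathbb E\min\{1,G^2\}/9$. Taking expectations,
$$2L\,R([D])\le\Big(\frac{768\,L}{\log L}+14400\sqrt L\log L\Big)I=O\Big(\frac{L}{\log L}\,I\Big).\qquad∎$$

### Proof of Theorem 6

*Upper bounds.* Theorem 1 gives the bound $O(1/e_M)$ for both ratios. Inequality (8) and Lemma 2 with $n=1$ give $R(A)\le2L\,TE_{X_A\to Y|X_{\bar A}}$. Lemma 3 and Lemma 2 with $n=L$ give $c\,R([D])\log L\le2L\,TE_{X\to Y}$.

*First lower bound.* Let $X_1^t$ be fair signs, let $X_2^t\sim\mathrm{Ber}(1/L)$, and define $J$ as in the proof of Theorem 2. Let $Y_t$ be a sign with mean $\kappa X_1^{t-J}$ if $J\le L$, and with mean $0$ otherwise. Then
$$R(\{1\})=\kappa^2\,\mathbb P(J\le L)\ge\kappa^2/2.$$
When $J=j\le L$, the target window contains $\min\{j-1,M\}$ noisy copies of $X_1^{t-j}$. Its other entries are independent of this sign and of its copies. The chain rule gives $\sum_{n\ge0}i_n\le\log2$, so by (5)
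$$TE_{X_1\to Y|X_2}=\sum_{j=1}^L\mathbb P(J=j)\,i_{\min\{j-1,M\}}\le\frac{\log2}L+\frac{e_M}{\gamma(1-\gamma)}.$$

*Second lower bound.* Take a single feature $X^t\sim\mathrm{Ber}(p)$ with $(1-p)^L=1/2$, so that $p\le1/L$. Let $V_t=1$ if $X^{t-1},\dots,X^{t-L}$ all vanish, and $V_t=-1$ otherwise. Let $Y_t=\zeta_tV_t$. Then
$$R(\{1\})=\kappa^2,\qquad\mathbb P(V_t\ne V_{t-1})=2p(1-p)^L=p.$$
For an odd $j\le M$, use in (2) the kernel with mean $\kappa\,\mathrm{maj}(Y_{t-1},\dots,Y_{t-j})$. The divergence vanishes when this majority equals $V_t$, and it is at most $\log\lambda$ otherwise. Hence
$$TE_{X\to Y}\le(j/L+e_j)\log\lambda.$$
Choose $j$ as the smaller of $M'$ and the least odd integer $j_0$ with $b^{j_0}\le1/L$. Then $TE_{X\to Y}$ is at most a constant depending on $\gamma$ times $(\log L)/L+e_M$, which completes the proof. ∎
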